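# “Move One Place On”: Counting Small Subgraphs below the $n^{1-2/d}$ Bound in the Congested Clique

Claude

*Autonomous unpublished manuscript*

> *“I want a clean cup,” interrupted the Hatter: “let's all move one place on.”*
>
> *(Lewis Carroll, Alice's Adventures in Wonderland)*

**Abstract.** Fix a graph $M_d$ on $d\ge 3$ vertices. How many copies of it does an $n$-vertex graph $G$ contain? We study this question in the congested clique, where every two of $n$ nodes can exchange $O(\log n)$ bits per round. Dolev, Lenzen and Peled answered it in $O(n^{1-2/d}/\log n)$ rounds by listing all copies, and for listing cliques their exponent is optimal.

We give a deterministic algorithm that counts the copies of $M_d$, induced or not, in $O(n^{1-2/d-\varepsilon_d})$ rounds. The constant $\varepsilon_d>0$ is explicit but very small, namely $2^{-2^{O(d^4)}}$. Thus counting $d$-cliques is polynomially easier than listing them for every fixed $d\ge3$, and 4-cliques can be detected in $n^{1/2-\Omega(1)}$ rounds. For even $d$, we also prove that no polynomial saving is possible if the clique polynomial is evaluated by adding up local polynomials in linear combinations of the input.

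## 1 Introduction

A distributed computation may be slow because information has far to travel, or because there is too much of it for the available links. The congested clique isolates the second cause. Every two nodes are joined by a link, but a link carries only $O(\log n)$ bits per round. The difficulty of a graph problem in this model therefore depends on how little each node can afford to learn about the input.

The search for a fixed subgraph on $d$ vertices is a basic example. Dolev, Lenzen and Peled [9] cut the vertex set into $n^{1/d}$ equal parts and give each node one $d$-tuple of parts, which we call a *block*. The node collects the $O(n^{2-2/d})$ adjacency bits of its block and inspects them. This takes $O(n^{1-2/d}/\log n)$ rounds, and it lists every copy of the subgraph. For listing $d$-cliques, $\tilde\Omega(n^{1-2/d})$ rounds are also necessary. This was shown for triangles in [12, 16], and for larger cliques by Fischer, Gonen, Kuhn and Oshman [11].

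The lower bound does not apply to detection or counting, and in several cases these are known to be easier. Censor-Hillel et al. [5] count triangles in $O(n^{1-2/\omega+\eta})$ rounds for any $\eta>0$, where $\omega$ is the exponent of matrix multiplication. The recent bound $\omega\le 9/4$ [14] makes this $O(n^{1/9+\eta})$. Faster algorithms also exist for cycles and for sparse inputs [3, 5], and with quantum messages $d$-cliques can be detected in $\tilde O(n^{1-2/(d-1)})$ rounds for $d\ge4$ [4]. For classical detection of $d$-cliques with $d\ge4$ in arbitrary graphs, however, we know of no published improvement on [9]. The problem is discussed in [6, Section 5] and [2, Section 3]. In this paper we lower the exponent for every $d$ and every pattern.

The work closest to ours in technique is sequential. The hyperclique hypothesis was recently refuted [1, 7, 10]. In particular, Alman, Li, Pant, Pratt and Williams [1] exchange digits between vertex names in order to split a sum of products into two parts. One part is cheap because of its symmetry. In the other, two factors read the same indices on many digits, and can be multiplied into one. We use this same mechanism. Adding terms before multiplying them, and subtracting the unwanted cross terms afterwards, goes back to Pan's trilinear aggregation [15].

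These ideas do not yield a distributed algorithm as they stand. In [1] it suffices to align two factors on some constant fraction of the digits, since the remaining digits can be enumerated. We have fewer than $n^{3-2/d}$ messages to spend in total, so the table of a product is affordable only if the factors are aligned on more than a $1-1/d$ fraction of the digits. At the same time, the symmetry saves communication only on the digits that select a block, and these are about a $1/d$ fraction. We must therefore exchange digits many times, and each exchange may undo earlier ones. Our main task is to schedule the exchanges so that *every* cross term ends up with two aligned factors.

**Detailed Contributions.** In Section 3, we show how a single node can serve many blocks at once. This computes the desired count plus a collection of cross terms, polynomially faster than the algorithm of [9]. In Section 4, we remove the cross terms by a recursion of constant depth. The outcome is our main result, Theorem 4.6: for every fixed graph $M_d$ on $d\ge3$ vertices, the number of its copies can be computed deterministically in
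$$O\big(n^{1-2/d-\varepsilon_d}\big)$$
rounds, where $\varepsilon_d>0$ depends only on $d$. Local computation is polynomial, and fast matrix multiplication is not used. In Section 5, we show that for even $d$ an algorithm that only distributes linear combinations of the input, and adds up local polynomials in them, cannot improve the exponent.

The gain is asymptotic only, as $\varepsilon_d$ is far too small to matter in practice. For triangles and cycles, the algorithms of [3, 5] remain faster than ours.

## 2 Model and Problem

There are $n$ nodes, which are also the vertices $V$ of the input graph $G$. Each node starts out knowing $V$ and its own incident edges. Computation proceeds in synchronous rounds, in each of which every node may send a separate message of $O(\log n)$ bits to every other node. Throughout, $d\ge3$ is a constant, and constants hidden by $O(\cdot)$ may depend on it. We write $[d]=\{1,\dots,d\}$ and $r=\binom d2$.

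It is convenient to solve a slightly more general problem. For each pair $a<b$ in $[d]$ there is a matrix $W^{ab}\in\{0,1\}^{V\times V}$, and node $v$ holds row $v$ of each of these $r$ matrices. All nodes are to learn
$$\Phi=\sum_{u_1,\dots,u_d\in V}\ \prod_{a<b}W^{ab}[u_a,u_b].$$

To count the copies of a graph $M_d$ with vertex set $[d]$, let $W^{ab}$ be the adjacency matrix of $G$ whenever $\{a,b\}$ is an edge of $M_d$. For all other pairs, take the matrix with zeros on the diagonal and ones elsewhere. Then $\Phi$ is the number of copies times $|\mathrm{Aut}(M_d)|$. To count induced copies, use the adjacency matrix of the complement of $G$ for the other pairs.

We assume that $n=2^k$ and $V=\{0,1\}^k$. Otherwise, pad the matrices with zeros and let each node simulate at most two nodes, which costs a constant factor.

## 3 Deterministic Evaluation of Pooled Sums

We first describe a class of sums that contains $\Phi$ and is closed under exchanging bits between vertex names. We then show that symmetrized versions of these sums can be evaluated quickly.

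### 3.1 Configurations and Message Passing

All our communication patterns are independent of the input, so the following routing result suffices.

**Lemma 3.1** ([9, Section 3.1]). *Suppose that all nodes know the source and destination of every message, and that each source knows the contents of its messages. If each node sends and receives at most $T$ messages, they can all be delivered in $2\lceil T/n\rceil$ rounds.*

Write a tuple $(u_1,\dots,u_d)$ as a $d\times k$ array of bits $\alpha$, whose $a$-th row is $u_a$. The term $W^{ab}[u_a,u_b]$ reads rows $a$ and $b$ in every column. We now allow the two rows to vary from column to column.

**Definition 3.2.** A *probe* is given by one of the input matrices $W$, and by two distinct rows $a_j,b_j\in[d]$ for each column $j\in[k]$. Its value on $\alpha$ is $W[u,v]$, where $u=(\alpha_{a_j,j})_{j\in[k]}$ and $v=(\alpha_{b_j,j})_{j\in[k]}$. The set $\{a_j,b_j\}$ is its *seat* in column $j$.

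**Definition 3.3.** A *configuration* $X=(Z;x_1,\dots,x_s)$ consists of a set $Z\subseteq[k]$ of *waived* columns and of $s$ *factors*. Each factor is a nonempty product of probes, and there are $r$ probes in total. In every column $j\notin Z$, all probes of $x_e$ must have the same seat, denoted $F_e(j)$. The value of $X$ is
$$\mathrm{val}(X)=\sum_{\alpha\in\{0,1\}^{d\times k}}\ \prod_{e=1}^s x_e(\alpha).$$

A configuration is a symbolic object, which nodes can manipulate without knowing the matrix entries. The *initial configuration* $X_0$ has $Z=\emptyset$ and one factor $W^{ab}[u_a,u_b]$ for each pair $a<b$. Its value is $\Phi$.

The *footprint* of $x_e$ consists of all cells in the waived columns, together with the two cells given by $F_e(j)$ in every other column $j$. It has $2k+(d-2)|Z|$ cells, and $x_e$ depends on no others. Hence $x_e$ is described by a *table* with $\kappa n^2$ entries, one for each way of filling the footprint, where
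$$\kappa=\kappa(X)=2^{(d-2)|Z|}.$$

**Claim 3.4.** *Let the table entries of a factor be assigned to the nodes, $\kappa n$ to each, in a way known to all. Then every node can learn its entries in $O(\kappa)$ rounds.*

*Proof.* A table entry is a product of at most $r$ matrix entries, so a node needs at most $r\kappa n$ of these. Each probe reads $2k$ distinct cells of the footprint. It therefore uses each entry of its matrix for exactly $\kappa$ table entries. Since a node holds $n$ entries of each matrix, it sends at most $r\kappa n$ messages. Now apply Lemma 3.1. ∎

**Corollary 3.5.** *If $X$ has a single factor, all nodes can learn $\mathrm{val}(X)$ in $O(\kappa)$ rounds.*

*Proof.* Distribute the table by Claim 3.4, and let every node announce the sum of its entries. Multiply the total by the number of ways to fill the cells outside the footprint. ∎

### 3.2 Pool – Serving many blocks at one node

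**Definition 3.6.** A *shuffle* of length $\ell$ for $X$ consists of

1. a set of columns $D\subseteq[k]\setminus Z$,
2. a permutation $\tau_j$ of $[d]$ of order exactly two for each $j\in D$, and
3. a surjective labeling $\lambda:D\to[\ell]$.

A word $c\in\mathbb F_2^\ell$ *switches* the columns $j\in D$ with $c_{\lambda(j)}=1$. It acts on arrays by $(g_c\alpha)_{a,j}=\alpha_{\tau_j(a),j}$ in the switched columns, and leaves the other columns unchanged.

Since each $\tau_j$ has order two, $g_c\circ g_{c'}=g_{c+c'}$. A probe composed with $g_c$ is again a probe. Hence $x_e\circ g_c$ is a factor. Its seat is $\tau_j(F_e(j))$ in the switched columns, and $F_e(j)$ in the other columns outside $Z$.

Let $\mathcal C\subseteq\mathbb F_2^\ell$ be a linear code of dimension $h$. We define the *pooled sum*
$$P=\sum_\alpha\prod_{e=1}^s y_e(\alpha),\qquad\text{where}\quad y_e=\sum_{c\in\mathcal C}x_e\circ g_c .$$
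For $\mathbf c=(c_2,\dots,c_s)\in\mathcal C^{s-1}$, let $X^{\mathbf c}$ be the configuration $(Z;x_1,x_2\circ g_{c_2},\dots,x_s\circ g_{c_s})$. Those with $\mathbf c\neq0$ are the *cross terms*.

**Claim 3.7.** $\displaystyle \mathrm{val}(X)=2^{-h}P-\sum_{\mathbf c\in\mathcal C^{s-1}\setminus\{0\}}\mathrm{val}(X^{\mathbf c}).$

*Proof.* Expanding the product gives
$$P=\sum_{c_1,\dots,c_s\in\mathcal C}\ \sum_\alpha\ \prod_{e=1}^s x_e(g_{c_e}\alpha).$$
Substituting $g_{c_1}\alpha$ for $\alpha$ shows that the inner sum is $\mathrm{val}(X^{\mathbf c})$ with $\mathbf c=(c_2+c_1,\dots,c_s+c_1)$. Each $\mathbf c\in\mathcal C^{s-1}$ arises exactly $2^h$ times, and $X^0=X$. ∎

The functions $y_e$ are invariant under $g_c$ for $c\in\mathcal C$. Blocks in the same orbit thus contribute equally to $P$, and one node per orbit is enough. This lets us use more blocks than there are nodes, and so makes each block smaller.

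To make this precise, set $q=\lfloor(k+h-1)/d\rfloor$. Extend $Z\cup D$ in a fixed way to a set of $q$ *outer* columns. Write $\alpha=(\beta,\gamma)$, where $\beta$ is the part in the outer columns and $\gamma$ is the rest. The part $\beta$ names a block, and the maps $g_c$ change only $\beta$.

Let $\gamma_e$ be the restriction of $\gamma$ to the footprint of $x_e$. It takes $B=4^{k-q}$ values, and both $x_e$ and $y_e$ are functions of $(\beta,\gamma_e)$. Algorithm 1 gives the pseudo-code. Its way of first gathering entries and then sending out linear combinations follows [5].

```text
Algorithm 1: Pool(X, shuffle, C)

1  assign each orbit R of blocks to a different node, its owner,
     and fix a representative β_R in R
2  for each e, divide the B values of γ_e evenly among the nodes
3  for each e, every node learns all table entries of x_e
     whose γ_e is one of its values
4  for each e, each of its values γ_e and each orbit R,
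     every node sends y_e(β_R, γ_e) to the owner of R
5  the owner of R announces |R| · Σ_γ Π_e y_e(β_R, γ_e) to all nodes
6  return the sum of the announced numbers
```

**Lemma 3.8.** *Suppose that:*

1. *$k\ge2d$ and $1\le h\le k/2$.*
2. *$|Z\cup D|\le k/(2d)$.*
3. *Every nonzero word of $\mathcal C$ has weight at least $h$.*

*Then Pool makes $P$ known to all nodes within $O(n^{1-2/d}\,2^{-2h/d}+\kappa)$ rounds.*

*Proof.* We first check that the algorithm is well defined. We have $q\ge(k+h-d)/d\ge k/(2d)$, so the outer columns can be chosen. We also have $q\le(k+h)/3\le k/2$. Thus $n$ divides $B$, as line 2 requires.

For line 1, we count orbits. A nonzero codeword switches at least $h$ columns, because $\lambda$ is surjective. If it fixes $\beta$, then in each switched column two prescribed cells of $\beta$ are equal. It therefore fixes at most $2^{dq-h}$ of the $2^{dq}$ blocks. By Burnside's lemma, the number of orbits is at most
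$$2^{-h}\big(2^{dq}+2^h\cdot2^{dq-h}\big)=2^{dq-h+1}\le2^k=n.$$

After line 3, a node responsible for $\gamma_e$ knows $x_e(\beta,\gamma_e)$ for every $\beta$. It can therefore compute the numbers it sends in line 4. The owner of $R$ then has everything needed for line 5. Since each $y_e(\cdot,\gamma_e)$ is constant on orbits, the announced numbers add up to $P$.

It remains to count rounds. Line 3 assigns exactly $\kappa n$ entries of each table to each node, so it takes $O(\kappa)$ rounds by Claim 3.4. In line 4 every link carries at most $sB/n$ integers between $0$ and $2^h$, and
$$B/n=2^{k-2q}\le2^{k-2(k+h-d)/d}=4\,n^{1-2/d}\,2^{-2h/d}.$$
The numbers in line 5 are at most $n^d2^{hr}$. They have $O(\log n)$ bits and are announced in $O(1)$ rounds. ∎

## 4 Counting subgraphs in general graphs

Claim 3.7 replaces a configuration by one cheap pooled sum and many cross terms. In this section we dispose of the cross terms with a recursive algorithm that we call *Reseat*.

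### 4.1 An overview of the Reseat algorithm

Suppose that some factor $x_e$ has the same seat as $x_1$ in almost all columns. We can then waive the other columns and *merge* the two factors into their product. This preserves the value and enlarges the tables only moderately. After $r-1$ merges, Corollary 3.5 applies.

We therefore choose the shuffles so as to move factors onto the seats of $x_1$. In every cross term some factor moves, but we cannot choose which. So each factor $x_e$ with $e\ge2$ receives its own set of columns, its *guard*, in which a move takes it to the seat of $x_1$.

A move of $x_e$ may, however, take it away from $x_1$ in the guards of the other factors. We handle this by ranking the factors. The guard of $x_e$ is larger than all later guards together, so its gains outweigh its losses there. The earlier guards stay in place until an earlier factor moves, and we leave their columns out when measuring the progress of $x_e$. The resulting scores increase in lexicographic order, which bounds the depth of the recursion by a constant.

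Finally, the number of cross terms grows with the depth. We compensate by using codes of larger dimension at greater depth.

### 4.2 Reseat algorithm

#### Choosing codes

Set
$$\ell=\left\lfloor\frac{k}{2^{r+1}d}\right\rfloor,\qquad Q=(2^{r+5}d)^r,\qquad h_0=\left\lfloor\frac{\ell}{8(dr)^Q}\right\rfloor,\qquad h_i=(dr)^i\,h_0 .$$
We assume that $h_0\ge1$. Otherwise $n$ is bounded in terms of $d$, and the nodes can exchange the entire input in $O(1)$ rounds. Note that $1\le h_i\le\ell/8$ for $0\le i\le Q$. The next claim is the Gilbert–Varshamov bound.

**Claim 4.1.** *For $0\le i\le Q$ there is a linear code $\mathcal C_i\subseteq\mathbb F_2^\ell$ of dimension $h_i$ whose nonzero words have weight greater than $\ell/4$. It can be constructed in time polynomial in $n$.*

*Proof.* A Hamming ball of radius $\ell/4$ contains at most $2^{0.82\ell}$ words. For a code of dimension at most $\ell/8$, the balls around its words therefore do not cover $\mathbb F_2^\ell$. Starting from $\{0\}$, add the first uncovered word as a new generator, and do this $h_i$ times. Each step preserves the weight condition, and the total time is $2^{O(\ell)}$. ∎

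#### Choosing guards

For a configuration with $s\ge2$ factors and for $2\le e\le s$, let
$$U_e=\{j\notin Z: F_e(j)\ne F_1(j)\}.$$
*Guards* are pairwise disjoint sets $D_2,\dots,D_s$ with $D_e\subseteq U_e$ and $|D_e|=2^{s-e}\ell$.

Guards determine a shuffle on $D=D_2\cup\dots\cup D_s$, as follows. For $j\in D_e$, the sets $F_e(j)\setminus F_1(j)$ and $F_1(j)\setminus F_e(j)$ are disjoint, nonempty and of equal size. Let $\tau_j$ exchange them, matching their elements in increasing order, and fix all other rows. Then $\tau_j$ has order two, and
$$\tau_j(F_e(j))=F_1(j)\qquad\text{for all }j\in D_e. \tag{1}$$
Label the columns of each guard cyclically by $1,\dots,\ell$. A word of weight $w$ then switches exactly $2^{s-e}w$ columns of $D_e$.

#### The algorithm

Algorithm 2 gives the pseudo-code. A call receives a configuration, a possibly empty list $(D_2,\dots,D_{t-1})$ of guards to be kept, and a *level* $i$. The empty list corresponds to $t=2$. The initial call is Reseat$(X_0,(\,),0)$.

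The tree of calls depends only on $n$ and $d$. All nodes traverse it together, and they communicate only in lines 1 and 8.

```text
Algorithm 2: Reseat(X = (Z; x_1,...,x_s), (D_2,...,D_{t-1}), i)

 1  if s = 1 then return val(X), computed by Corollary 3.5
    // choose the missing guards, or merge if this fails
 2  for e = t,...,s do
 3      U := U_e \ (D_2 ∪ ... ∪ D_{e-1})
 4      if |U| < 2^(s-e) · ℓ then
 5          X' := X with Z replaced by Z ∪ U_e,
                  x_1 replaced by x_1·x_e, and x_e removed
 6          return Reseat(X', (), i)
 7      D_e := the first 2^(s-e) · ℓ columns of U
    // pool, then subtract the cross terms
 8  S := Pool(X, shuffle determined by D_2,...,D_s, C_i) / 2^(h_i)
 9  for each nonzero c = (c_2,...,c_s) in (C_i)^(s-1) do
10      f := the least index with c_f ≠ 0
11      S := S - Reseat(X^c, (D_2,...,D_{f-1}), i+1)
12  return S
```

We say that a call *splits* if it reaches line 8. The level of a call is the number of its proper ancestors that split.

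**Claim 4.2.** *In every call, $X$ is a configuration with $|Z|\le(2^r-2^s)\ell$. The guards passed to the call are pairwise disjoint and satisfy $D_e\subseteq U_e$ and $|D_e|=2^{s-e}\ell$. In every call that splits, $|Z\cup D|\le k/(2d)$.*

*Proof.* We prove the first two statements by induction along the tree. They hold for the initial call, where $s=r$ and $Z=\emptyset$. The guards added in line 7 have the stated properties by construction.

A call made in line 11 has the same $Z$ and $s$ as its parent, and the same factors $x_1,\dots,x_{f-1}$. Thus $U_2,\dots,U_{f-1}$ are unchanged, and the guards passed to it remain valid.

For a call made in line 6, the factors $x_1$ and $x_e$ have the same seats outside $Z\cup U_e$. Hence $X'$ is a configuration with $s-1$ factors. By the test in line 4,
$$|U_e|<\sum_{e'=2}^{e}2^{s-e'}\ell<2^{s-1}\ell ,$$
and so $|Z\cup U_e|\le(2^r-2^{s-1})\ell$.

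Finally, a call that splits has $|D|<2^{s-1}\ell$. Therefore $|Z\cup D|\le2^r\ell\le k/(2d)$. ∎

For a call that splits, and for $2\le e\le s$, define the *score*
$$\phi_e=\big|\{\,j\notin Z\cup D_2\cup\dots\cup D_{e-1}\ :\ F_e(j)=F_1(j)\,\}\big| .$$

**Lemma 4.3.** *Consider a call that splits, and a child created in line 11 with index $f$. If the child splits as well, its scores $\phi'_e$ satisfy $\phi'_e=\phi_e$ for $e<f$, and $\phi'_f\ge\phi_f+\ell/4$.*

*Proof.* The child keeps $Z$ and $D_2,\dots,D_{f-1}$. For $e\le f$, the scores $\phi_e$ and $\phi'_e$ are thus counted over the same columns. The factors $x_1,\dots,x_{f-1}$ are unchanged, which proves the first statement.

Let $w>\ell/4$ be the weight of $c_f$. The seats of $x_f$ change only in the columns switched by $c_f$. We distinguish them according to the parent's guard in which they lie.

1. Columns in $D_2,\dots,D_{f-1}$ are not counted in $\phi_f$ or $\phi_f'$.
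2. In $D_f$, exactly $2^{s-f}w$ columns are switched. None of them contributes to $\phi_f$, as $D_f\subseteq U_f$. By (1), all of them contribute to $\phi'_f$.
3. In $D_{f+1},\dots,D_s$, a total of $\sum_{e>f}2^{s-e}w=(2^{s-f}-1)w$ columns are switched. Each lowers the score by at most one.

It follows that $\phi'_f-\phi_f\ge w$. ∎

**Claim 4.4.** *Every chain of nested calls contains at most $Q$ calls that split. In particular, all calls have level at most $Q$.*

*Proof.* Suppose not, and cut such a chain at its $(Q+1)$-st splitting call. This call has level $Q$, so all codes used so far exist.

A call that does not split either ends the chain or decreases $s$. The splitting calls with a given value of $s$ are therefore consecutive. By Lemma 4.3, their vectors
$$\big(\lfloor4\phi_2/\ell\rfloor,\dots,\lfloor4\phi_s/\ell\rfloor\big)$$
are strictly increasing in lexicographic order.

Since $\phi_e\le k$ and $\ell\ge k/(2^{r+2}d)$, each entry is an integer between $0$ and $2^{r+4}d$. So there are at most $(2^{r+5}d)^{s-1}$ such vectors. Summing over $s=2,\dots,r$ gives at most $Q$ splitting calls, a contradiction. ∎

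**Lemma 4.5.** *Reseat$(X_0,(\,),0)$ terminates and returns $\Phi$.*

*Proof.* A chain of nested calls contains at most $Q$ splits and $r-1$ merges, so the tree is finite. We show by induction from the leaves that every call returns $\mathrm{val}(X)$.

For line 1 this is Corollary 3.5, and a merge does not change the value. In a call that splits, the conditions of Lemma 3.8 hold. The first follows from $\ell\ge1$ and $1\le h_i\le\ell/8$, the second from Claim 4.2, and the third from Claim 4.1. Thus line 8 computes $2^{-h_i}P$, and the call returns $\mathrm{val}(X)$ by Claim 3.7. ∎

### 4.3 Round complexity of Reseat

We execute the calls one after another and add up their costs level by level.

**Theorem 4.6.** *Fix $d\ge3$, let $r=\binom d2$ and $Q=(2^{r+5}d)^r$, and put*
$$\varepsilon_d=\frac{1}{2^{r+6}\,d^2\,(dr)^Q}.$$
*Reseat computes $\Phi$ deterministically in $O(n^{1-2/d-\varepsilon_d})$ rounds, with polynomial local computation. In particular, for every graph $M_d$ on $d$ vertices, all nodes can learn the number of copies and the number of induced copies of $M_d$ in $G$ within this many rounds.*

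*Proof.* Correctness follows from Lemma 4.5 and the reduction in Section 2.

Let $N_i$ be the number of calls of level $i$ that communicate, that is, that split or have $s=1$. The initial call, and each call made in line 11, leads through zero or more merges to exactly one such call. Hence $N_0=1$ and $N_{i+1}\le2^{(r-1)h_i}N_i$. Since
$$h_i/d+(r-1)h_i\le rh_i=h_{i+1}/d,$$
induction gives $N_i\le2^{h_i/d}$.

By Claim 4.2, every call has $|Z|\le k/(2d)$. As $1-2/d\ge1/3$, this implies
$$\kappa\le n^{(1-2/d)/2}\le n^{1-2/d-1/6}.$$
By Lemma 3.8 and Corollary 3.5, the calls of level $i$ together take
$$O\Big(2^{h_i/d}\big(n^{1-2/d}\,2^{-2h_i/d}+n^{1-2/d-1/6}\big)\Big)
\subseteq O\Big(n^{1-2/d}\big(2^{-h_0/d}+n^{-1/8}\big)\Big)$$
rounds. Here we used $h_i\ge h_0$ and $h_i/d\le k/24$.

Because $\lfloor z\rfloor\ge z/2$ for $z\ge1$, we have
$$h_0\ge\frac{\ell}{16(dr)^Q}\ge\frac{k}{2^{r+6}d\,(dr)^Q}=d\,\varepsilon_d\,k .$$
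Thus $2^{-h_0/d}\le n^{-\varepsilon_d}$. Also $\varepsilon_d<1/8$, and by Claim 4.4 there are at most $Q+1=O(1)$ levels. This proves the bound on the number of rounds.

As for local computation, the tree has $O(n)$ calls. The codes, orbits and routing schedules can be found in polynomial time, and each sum in Algorithm 1 has at most $n^d$ terms. ∎

**Corollary 4.7.** *If $G$ contains a copy (or an induced copy) of $M_d$, one can be found deterministically in $O(n^{1-2/d-\varepsilon_d}\log n)$ rounds.*

*Proof.* Maintain sets $V_1,\dots,V_d$, known to all nodes and initially equal to $V$. Set the entries of $W^{ab}$ outside $V_a\times V_b$ to zero. As long as some $V_a$ has more than one element, cut it in half, and use one evaluation of $\Phi$ to select a half for which $\Phi$ remains positive. After $O(\log n)$ evaluations, a single tuple is left. ∎

**Remark 4.8.** Listing all $d$-cliques requires $\tilde\Omega(n^{1-2/d})$ rounds [11, 12, 16], so Theorem 4.6 separates counting them from listing them by a polynomial factor. It also separates two models. When messages may travel only along the edges of $G$, detecting a 4-clique requires $\Omega(\sqrt n/\log n)$ rounds [8], whereas in the congested clique $O(n^{1/2-\varepsilon_4})$ rounds suffice.

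## 5 Necessity of Merging

The counting algorithms of [9] and [5] have a common form. Each node collects linear combinations of the input and evaluates a polynomial in them, and the results are added. Pool has this form too, as long as every factor is a single probe. Reseat departs from it only by merging, which multiplies input entries before they are pooled.

We show that for even $d$ some such departure is unavoidable. The proof is a flattening argument, like the one used for hypercliques in [13, Theorem 8.1].

**Claim 5.1.** *Let $d\ge4$ be even, and regard the entries of the matrices $W^{ab}$ as independent indeterminates over a field. Suppose that $\Phi=\sum_{v\in V}p_v$, where each $p_v$ is a polynomial in at most $L$ linear forms in these entries. Then $L\ge n^{2-2/d}$.*

*Proof.* Write each linear form used by $v$ as a sum of $r$ parts, one for each matrix. Let $\Lambda_v^{ab}$ be the span of the parts belonging to $W^{ab}$. Its dimension is at most $L$.

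The component of $p_v$ that has degree exactly one in every matrix is a linear combination of products $\prod_{a<b}z^{ab}$ with $z^{ab}\in\Lambda_v^{ab}$. As $\Phi$ is homogeneous of degree one in every matrix, it is the sum of these components.

Let $\mu=\{\{1,2\},\{3,4\},\dots,\{d-1,d\}\}$. Let $\Lambda$ be the span, over all $v$, of the products $\prod_{\{a,b\}\in\mu}z^{ab}$ with $z^{ab}\in\Lambda_v^{ab}$. Then $\dim\Lambda\le nL^{d/2}$. Any substitution of constants for the matrices outside $\mu$ turns $\Phi$ into an element of $\Lambda$.

Fix a tuple $(u_1,\dots,u_d)$. For each pair $\{a,b\}\notin\mu$, substitute the matrix whose only nonzero entry is a one at $(u_a,u_b)$. Since $d\ge4$, every index in $[d]$ belongs to such a pair. Hence $\Phi$ becomes the monomial $\prod_{\{a,b\}\in\mu}W^{ab}[u_a,u_b]$.

The $n^d$ tuples give distinct monomials, all of which lie in $\Lambda$. Therefore $n^d\le nL^{d/2}$. ∎

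A node receives $O(n\log n)$ bits per round. Even at one bit per linear form, an algorithm of this form thus needs $\Omega(n^{1-2/d}/\log n)$ rounds for even $d\ge4$, matching the bound of [9]. Claim 5.1 concerns this class of algorithms only. The true exponent of $d$-clique detection in the congested clique remains open.

## References

[1] J. Alman, B. Li, N. Pant, K. Pratt, and R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.

[2] K. Censor-Hillel. Distributed subgraph finding: progress and challenges. arXiv:2203.06597, 2022.

[3] K. Censor-Hillel, O. Fischer, T. Gonen, F. Le Gall, D. Leitersdorf, and R. Oshman. Fast distributed algorithms for girth, cycles and small subgraphs. In *DISC*, 2020.

[4] K. Censor-Hillel, O. Fischer, F. Le Gall, D. Leitersdorf, and R. Oshman. Quantum distributed algorithms for detection of cliques. In *ITCS*, 2022.

[5] K. Censor-Hillel, P. Kaski, J. H. Korhonen, C. Lenzen, A. Paz, and J. Suomela. Algebraic methods in the congested clique. In *PODC*, 2015.

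[6] K. Censor-Hillel, F. Le Gall, and D. Leitersdorf. On distributed listing of cliques. In *PODC*, 2020. arXiv:2007.05316.

[7] T. M. Chan, R. Itakura, Z. Ma, and Y. Yu. The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813, 2026.

[8] A. Czumaj and C. Konrad. Detecting cliques in CONGEST networks. In *DISC*, 2018.

[9] D. Dolev, C. Lenzen, and S. Peled. “Tri, Tri again”: finding triangles and small subgraphs in a distributed setting. In *DISC*, 2012. arXiv:1201.6652.

[10] N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.

[11] O. Fischer, T. Gonen, F. Kuhn, and R. Oshman. Possibilities and impossibilities for distributed subgraph detection. In *SPAA*, 2018.

[12] T. Izumi and F. Le Gall. Triangle finding and listing in CONGEST networks. In *PODC*, 2017.

[13] A. Lincoln, V. Vassilevska Williams, and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. In *SODA*, 2018.

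[14] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[15] V. Ya. Pan. Strassen's algorithm is not optimal: trilinear technique of aggregating, uniting and canceling for constructing fast algorithms for matrix operations. In *FOCS*, 1978.

[16] G. Pandurangan, P. Robinson, and M. Scquizzato. On the distributed complexity of large-scale graph computations. In *SPAA*, 2018.
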